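# Streamwise Selection Is Optimal: The Memory Cost of Variable Selection in Large Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Streamwise regression reads candidate predictors one at a time, keeps those that pass a test, and forgets the rest. We prove that no use of memory does substantially better. Let $k$ relevant predictors, with an arbitrary joint distribution with the response, be scattered among i.i.d. irrelevant ones in a stream of length $p$. A single streamwise rule retains enough to reproduce, within total variation $\epsilon$, the output of every $r$-pass algorithm with a given memory. It makes the same number of passes, and its memory is larger only by a factor polynomial in $k$, $r$, $\log p$ and $1/\epsilon$. For fixed $k$ we find the exact exponent of the memory that variable selection requires, for every number of passes. In the normal linear model with independent predictors, testing partial $t$-ratios is asymptotically optimal among small-memory algorithms, pass by pass. For equal coefficients and a fraction $c$ of the sample size at which screening succeeds, the memory needed is $p^{1-c+o(1)}$. The lower bounds use no computational conjecture.

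KEY WORDS: Variable selection; streamwise regression; memory lower bound; local false discovery rate; variance inflation factor.

## 1 INTRODUCTION

When a regression problem has more candidate predictors than memory can hold, they must be read a few at a time. The VIF regression algorithm of Lin, Foster, and Ungar (2011) does this for the normal linear model

$$\mathbf y=\mathbf X\boldsymbol\beta+\sigma\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(\mathbf 0,\mathbf I_n),\tag{1}$$

with $p$ predictors, of which $k$ matter. It tests each column against the current model and then either adds it or forgets it. A procedure of this form is called *streamwise*.

Forgetting has a cost: a predictor that is useful only in the company of a later one will be discarded. Lin et al. showed that a predictor which is significant against *every* model is unlikely to be lost. This leaves open whether the other losses come from the method or from reading the data as a stream. A more elaborate algorithm could maintain sketches, counters or hash tables, and could exchange stored candidates for better ones. We show that such devices gain almost nothing.

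1. For any joint distribution of the response and the relevant predictors, one streamwise rule can imitate every streaming algorithm (Theorem 1). The bound holds in finite samples.
2. For fixed $k$, support recovery in $r$ passes takes memory $p^{\gamma_r+o(1)}$, where $\gamma_r$ is given by a finite recursion (Theorem 2).
3. For Gaussian data, the optimal small-memory rule needs no knowledge of the parameters (Theorem 3). With independent predictors it tests the partial $t$-ratio. With collinear relevant predictors it also counts a large variance inflation factor (VIF) as evidence.

### 1.1 Related Work

Streamwise selection was developed by Zhou et al. (2006) and Lin et al. (2011). Johnson, Stine, and Foster (2015) added repeated passes and an approximation guarantee under approximate submodularity. Fletcher, Rangan, and Goyal (2012) gave sufficient conditions for one-pass matching pursuit on Gaussian designs, and Joseph and Barron (2014) analyzed a related successive decoder. Part (2) of our Theorem 3 is a variant of those two results. Our main contribution is the converse, which applies to arbitrary algorithms.

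Memory and communication bounds are well developed when the *observations* are streamed or distributed (Steinhardt and Duchi 2015; Braverman et al. 2016; Garg et al. 2026). Elenberg et al. (2017) proved an impossibility result for streaming weakly submodular maximization in adversarial order. Kacham and Woodruff (2022) gave worst-case communication bounds for the ridge and Lasso objectives. These results do not identify which streamed predictors can be found in a given statistical model.

For independent Gaussian predictors, the Lasso needs about $2k\log p$ observations (Wainwright 2009), while exhaustive search can need far fewer (Scarlett and Cevher 2017; Reeves, Xu, and Zadik 2019). Evidence that the intervening range is hard comes from the geometry of the likelihood (Gamarnik and Zadik 2017) and from low-degree polynomials (Bandeira et al. 2022; Arpino and Venkataramanan 2023). Corollary 1 proves a barrier at the same constant for all algorithms that stream the predictors, and gives its exact height in terms of memory.

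Our proofs borrow the product structure of communication records and the superadditivity of information from communication complexity (Bar-Yossef et al. 2004). Two ideas have precedents in cryptography: replacing an arbitrary summary by a few stored items (Unruh 2007), and learning everything of appreciable posterior probability (Barak and Mahmoody-Ghidary 2009). The algorithm of Section 4 is a streaming form of Occam's window (Madigan and Raftery 1994).

### 1.2 Our Approach

The converse has two components.

- **One inconspicuous predictor leaves no trace.** If it looks no more promising than many irrelevant predictors, a small memory cannot respond to it in particular.
- **Inconspicuous predictors do not cooperate.** Their joint effect on the memory is at most the sum of their separate effects. This holds however strongly they depend on one another, and even if some of them are recognized in later passes.

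Section 2 proves these facts. Section 3 presents the streamwise rule and its optimality. Section 4 computes the memory exponent, Section 5 treats the normal linear model, and Section 6 gives examples.

## 2 WHAT A SMALL MEMORY CAN NOTICE

### 2.1 Streams and Algorithms

The response and the *relevant* predictors $(\mathbf y,\mathbf u_1,\dots,\mathbf u_k)$ have an arbitrary joint law $F$. These predictors occupy positions $J_1<\dots<J_k$, an independent, uniformly random $k$-subset of $\{1,\dots,p\}$. The other positions hold *irrelevant* predictors, drawn from a law $Q$ independently of each other and of everything else. Spaces are standard Borel and maps are measurable. Write $[k]=\{1,\dots,k\}$.

An **$(r,M)$-algorithm** reads the stream $r$ times in the same order. It has free access to $\mathbf y$, $F$, $Q$, the current pass and position, and a random seed. From one position to the next it carries at most $M$ predictors, stored exactly with their positions, and $M$ further bits. It may update this memory in any way, with unlimited computation. Its output is computed from its final memory. A *report* is an output consisting of at most $M$ positions.

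Forward stepwise regression and orthogonal matching pursuit are such algorithms, with one pass per step. So are forward-backward methods, and Lasso solvers that keep an active set and finite-precision working vectors.

Cut the stream into $G$ consecutive *batches* of size $N$ or $N+1$, where $N=\lfloor p/G\rfloor$. The stream is *separated* if no batch holds two relevant predictors. Separation fails with probability at most

$$\binom k2\frac{N}{p-1}\le\frac{k^2}{G}.$$

In the proofs of Sections 2 and 3 we condition on separation and add $k^2/G$ at the end. We also fix the seed.

The $r$ passes make $T=rG$ *visits* to batches. If the batch read at visit $t$ contains a relevant predictor, call its label $j_t$. Throughout,

$$b=rM\log(2p+2).$$

### 2.2 Missed Predictors Do Not Cooperate

Give each relevant predictor a *stand-in*, an independent draw from $Q$. For $A\subseteq[k]$, *experiment $A$* leaves $\mathbf u_j$ in place for $j\in A$ and substitutes the stand-in for $j\notin A$. The real data are experiment $[k]$.

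A *record* is a sequence of messages, one per visit. Each message is a function of $\mathbf y$, the earlier messages and the current batch. The successive memory contents of an algorithm are an example. Fix $\omega=(\mathbf y,\mathbf u_1,\dots,\mathbf u_k,J_1,\dots,J_k)$. Let $P_t^A$ be the law of the first $t$ messages in experiment $A$, given $\omega$.

A *schedule* is a sequence $\emptyset=A_0\subseteq\dots\subseteq A_T\subseteq[k]$ in which only $j_t$ can join at visit $t$, and $A_t$ is determined by $\omega$ and the first $t-1$ messages. Visit $t$ is a *miss* if $j_t$ exists and $j_t\notin A_t$. There are at most $rk$ misses. A schedule is *fixed* if it specifies in advance the pass, if any, in which each label joins.

Let $\mathcal C_t$ be any sets of records with $P_t^{[k]}(\mathcal C_t)=1$. Let $E_{t,A}$ consist of the records of length $t$ that extend a member of $\mathcal C_{t-1}$, have $A_t=A$, and have a miss at $t$. Using $+$ for the positive part of a signed measure, put

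$$\Lambda=\sum_t\sum_A\big(P_t^A-P_t^{A\cup j_t}\big)^+(E_{t,A}).\tag{2}$$

**Proposition 1.** *There is a measure $\mu\le P_T^{[k]}$ of mass at least $1-\Lambda$ such that $\mu\le P_T^A$ on $\{A_T=A\}$ for every $A$. For a fixed schedule,*

$$\operatorname{TV}\big(P_T^{[k]},P_T^{A_T}\big)\le\sum_t\operatorname{TV}\big(P_t^{A_t},P_t^{A_t\cup j_t}\big),\tag{3}$$

*where the sum includes only the last miss of each label.*

*Proof.* Given $\omega$, the batches are independent. Conditioning on the next message preserves this independence and changes the law of the current batch only. By induction, the conditional law of message $t$ given the earlier ones depends on the experiment only through whether $\mathbf u_{j_t}$ or its stand-in is present.

Let $\kappa_t^1$ and $\kappa_t^0$ be the densities of these two kernels with respect to their sum. They coincide if the batch has no relevant predictor. Then $P_t^B$ has density

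$$\prod_{s\le t}\kappa_s^{\mathbf 1\{j_s\in B\}}$$

with respect to a measure that does not depend on $B$.

Let $P^*$ be the probability law that uses $\kappa_t^0$ at misses and $\kappa_t^1$ at other visits. At a miss $t$, define

$$R_t=\prod_{s\le t:\ j_s=j_t}\frac{\kappa_s^1}{\kappa_s^0}.$$

Every visit in this product is a miss, so its denominator is positive $P^*$-almost surely. Let $W_t$ be the product of $\min(1,R_s)$ over all misses $s\le t$.

Suppose $B\supseteq A_t$. Wherever the density of $P_t^*$ is positive, the density of $P_t^B$ is obtained by multiplying it by $R_s$ for the latest miss $s\le t$, if any, of each label in $B$. This multiplier is at least $W_t$. Hence

$$W_tP_t^*\le P_t^B\quad\text{on }\{A_t\subseteq B\}.\tag{4}$$

Thus $\mu=W_TP_T^*$ satisfies both required inequalities.

The mass lost at visit $t$ is $E^*[W_{t-1}(1-R_t)_+;\ t\text{ is a miss}]$. By (4), only extensions of $\mathcal C_{t-1}$ contribute. On $E_{t,A}$, all misses of labels in $A$ precede $t$, so $W_{t-1}P_t^*\le P_t^A$. Moreover, $R_t$ is the ratio of the densities of $P_t^{A\cup j_t}$ and $P_t^A$. The loss is therefore at most the $t$th term of (2).

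For a fixed schedule, let $\mathcal C_t$ contain all records, and include in $W_t$ only those misses that are the last ones of their labels. The bound $W_{t-1}P_t^*\le P_t^{A_t}$ at a miss still holds, as does (4) at $t=T$. This gives (3). □

### 2.3 The Trace of a Single Predictor

Let $X_1,\dots,X_h$ be independent with law $Q$. Suppose they determine a *pattern* $\pi$ with at most $e^b$ possible values. Each pattern designates a set $\mathcal I(\pi)$ of at most $b$ positions. Consider the summary $Y=(\pi,X_{\mathcal I(\pi)})$. Let $\Delta(i,x)$ be the total variation distance between the law of $Y$ and its law when $X_i$ is set to $x$.

**Proposition 2.** *Let $\nu$ be a measure on pairs $(i,x)$, of total mass $a$, with $\nu(\{i\}\times\cdot)\le Q/m$ for each $i$. Then*

$$\int\Delta\,d\nu\le\frac bm+\sqrt{\frac{2ab}{m}}.$$

*Proof.* For a possible summary $(\pi,x_{\mathcal I})$, let $c(\pi,x_{\mathcal I})$ be the probability of pattern $\pi$ when the coordinates in $\mathcal I=\mathcal I(\pi)$ are fixed at $x_{\mathcal I}$. This is the density of $Y$ with respect to counting measure times $Q^{\mathcal I}$. Hence $E[1/c(Y)]\le e^b$, and $E\log(1/c(Y))\le b$.

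Given $Y$, the other coordinates have a product law conditioned on an event of probability $c(Y)$. For $i\notin\mathcal I$, let $g_i$ be the conditional density of $X_i$ with respect to $Q$. Relative entropy from a product measure is superadditive, so

$$\sum_{i\notin\mathcal I}\int g_i\log g_i\,dQ\le\log\frac1{c(Y)}.$$

Since $(1-g)_+^2\le2(g\log g-g+1)$, it follows that

$$E\sum_{i\notin\mathcal I}\int(1-g_i)_+^2\,dQ\le2b.\tag{5}$$

On summaries with $i\notin\mathcal I$, setting $X_i=x$ multiplies the density by $g_i(x)$. Therefore

$$\Delta(i,x)\le\Pr(i\in\mathcal I)+E\big[(1-g_i(x))_+;\ i\notin\mathcal I\big].$$

The first term integrates to at most $b/m$. Cauchy–Schwarz and (5) bound the integral of the second by $\sqrt{2ab/m}$. □

To apply this to an $(r,M)$-algorithm, fix all the data except some entries of one batch. The algorithm's record is then determined by its memory contents after its $r$ visits to that batch. Their bits and stored positions form a pattern with at most $\{2^M(p+1)^M\}^r=e^b$ values, which designates at most $rM\le b$ positions.

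Now consider a fixed schedule. For each label $j$ that is ever missed, let $A^{(j)}$ be the scheduled set at its last miss. Condition on which batches hold relevant predictors. Let $D_j$ consist of $\mathbf y$ together with either

- the predictors $\mathbf u_i$ for $i\in A^{(j)}$, or
- the full contents of the batches that hold these predictors.

Suppose that $\mathbf u_j$ has a conditional density given $D_j$ with respect to $Q$. Let $L_j$ be its value at $\mathbf u_j$.

**Proposition 3.** *For any $L\ge1$, an $(r,M)$-algorithm reports a relevant predictor outside $A_T$ with probability at most*

$$\frac{k^2}G+\frac MN+k\left(\frac{bL}N+\sqrt{\frac{2bL}N}\right)+\sum_j\Pr(L_j>L).$$

*Proof.* Average (3) over $\omega$. By convexity, the term for $j$ can only increase on average if we also condition on the contents of all other batches in experiment $A^{(j)}$.

Given $D_j$, those contents are independent of $\mathbf u_j$, and $J_j$ is independently uniform in its batch. On $\{L_j\le L\}$, the conditional law of $(J_j,\mathbf u_j)$ thus satisfies Proposition 2 with $m=N/L$. Off that event, bound the distance by one.

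Finally, in experiment $A_T$ the positions $J_j$, $j\notin A_T$, are uniform in their batches and independent of the data. A report contains one of them with probability at most $M/N$. □

## 3 OPTIMAL STREAMWISE SELECTION

### 3.1 Memory as an Allowance for False Discoveries

Our rule thresholds the local false discovery rate (Efron et al. 2001; Sun and Cai 2007), and refits after each batch. Its history $H_t$ consists of $\mathbf y$ and the predictors kept through visit $t$, with their positions and times of entry.

> **Algorithm 1: Streamwise selection by posterior odds**
>
> **Input:** $F$, $Q$, the number of passes $r$, the number of batches $G$, and an allowance $m$.
>
> **For** $t=1,\dots,rG$:
>
> 1. For a position in the current batch that has not been kept, let $o_t(x)$ be the posterior odds that it is relevant, given separation, $H_{t-1}$, and that its value is $x$.
> 2. Keep each new predictor in the batch that lies in $K_t=\{x:o_t(x)\ge1/m\}$. Forget the others.
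>
> **Output:** the kept predictors.

Given separation, the law of the stream is invariant under permutations within a batch. By induction, the unkept positions of a batch remain exchangeable given the history, so the same $o_t$ serves for all of them. We fix arbitrary versions on null histories. Times of entry can be recomputed from the kept predictors, so nothing else need be stored.

Let $V$ be the number of irrelevant predictors kept. Summing the inequality $o_t\ge1/m$ over all admissions gives, under separation,

$$E(V)\le m\,E(\text{number of relevant predictors kept})\le mk.\tag{6}$$

In other words, the rule controls the marginal false discovery rate at the liberal level $m/(m+1)$.

For batch $g$, let $U_{g,t}$ be the complement of all regions $K_s$, $s\le t$, that have been applied to it. Put $Q_{g,t}=Q(\cdot\mid U_{g,t})$. Given $\omega$ and $H_t$, the unkept irrelevant predictors are independent, with law $Q_{g,t}$ in batch $g$. If $Q(U_{g,t})=0$, then under separation the batch almost surely has no unkept positions, and $Q_{g,t}$ may be defined arbitrarily.

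The *synthetic stream* $\mathbf X^{(t)}$ leaves the kept predictors in place. It fills every other position, relevant or not, with a fresh draw from the appropriate $Q_{g,t}$. It can be generated from $H_t$ alone.

### 3.2 The Optimality Theorem

**Theorem 1.** *Let $0<\epsilon<1$, $G=\lceil k^2/\epsilon\rceil$ and $m=r^2kGb/\epsilon^2$. Suppose $p\ge4rk^2Gm/\epsilon$. For every $F$ and $Q$, and every competing $(r,M)$-algorithm:*

*(1) With probability at least $1-2\epsilon$, the number of predictors kept by Algorithm 1 is at most*

$$k+km/\epsilon=O\big(r^3k^4\epsilon^{-4}M\log p\big).$$

*(2) Running the competitor on $\mathbf X^{(T)}$ instead of the real stream changes the joint law of $\omega$, $H_T$ and its output by at most $5\epsilon$ in total variation.*

*(3) With probability at least $1-6\epsilon$, every relevant predictor that the competitor reports on the real stream is kept by Algorithm 1.*

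If the condition on $p$ fails, keeping the entire stream takes memory $O(r^4k^7\epsilon^{-5}M\log p)$. The overhead is therefore polynomial in all cases.

Part (2) covers selection, estimation, testing and prediction together. For any loss with values in $[0,1]$, some decision based on the kept predictors has risk within $5\epsilon$ of the competitor's. Unknown parameters may be given any prior, with $F$ the resulting mixture.

*Proof.* Part (1) follows from (6), Markov's inequality and $k^2/G\le\epsilon$. For the other parts, note that

$$N-1\ge\frac p{2G}\ge\frac{2rk^2m}\epsilon.\tag{7}$$

Run both algorithms side by side. Let message $t$ contain the new admissions of Algorithm 1 and the competitor's memory after visit $t$. Let $j_t$ join the schedule when $\mathbf u_{j_t}\in K_t$. This is determined by $\omega$ and the earlier messages.

Let $\mathcal C_t$ be the set of records in which, for each $j$, position $J_j$ has been kept by time $t$ exactly when $j\in A_t$. Every real record belongs to $\mathcal C_t$. We bound $E\Lambda$ in two steps.

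*Step 1: comparison with synthetic streams.* Couple all experiments by using the same irrelevant predictors and stand-ins. The history of Algorithm 1 in experiment $A$ agrees with its real history until, for some $j\notin A$, either $\mathbf u_j$ or its stand-in falls in a region applied to its batch. Consequently, the following events coincide:

- in experiment $A$, the record lies in $\mathcal C_t$ and has $A_t=A$;
- in the real experiment $A_t=A$, and each stand-in with $j\notin A$ lies in the set $U_{g,t}$ of its batch.

On this event the two histories agree. Given the event, $\omega$ and $H_t$, the stream of experiment $A$ has the law of $\mathbf X^{(t)}$.

Now fix $\omega$ and a real history $H_{t-1}$ for which $t$ is a miss. Write $A=A_{t-1}$ and $j=j_t$. Let $\lambda^0$ be the law of the first $t$ messages on $\mathbf X^{(t-1)}$. Let $\lambda^1$ be their law when $\mathbf u_j$ is put back at position $J_j$.

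This history contributes $c\lambda^0$ to the restriction of $P_t^A$ to $E_{t,A}$, where $c\le1$ is the probability of the condition on the stand-ins at time $t-1$. It contributes at least $c\lambda^1$ to $P_t^{A\cup j}$, because in that experiment the stand-in of $j$ need not be restricted. Hence

$$E\Lambda\le\sum_tE\big[\operatorname{TV}(\lambda^0,\lambda^1);\ t\text{ is a miss}\big],\tag{8}$$

with expectations taken in the real experiment.

*Step 2: the cost of a miss.* Let $g$ be the current batch and $q_t=Q_{g,t-1}(K_t)$. In $\mathbf X^{(t-1)}$, condition on all other batches, and on the positions and values in batch $g$ that fall in $K_t$. The remaining entries are independent with law $Q_{g,t}$. They affect only the competitor's part of the record. Let $\Delta(i,x)$ be the corresponding distance from Proposition 2, set to zero at other positions.

The synthetic entry at $J_j$ falls in $K_t$ with probability $q_t$. If it does not, replacing it by $\mathbf u_j\in U_{g,t}$ leaves the messages of Algorithm 1 unchanged. Thus

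$$\operatorname{TV}(\lambda^0,\lambda^1)\le q_t+E\big[\Delta(J_j,\mathbf u_j)\mid\omega,H_{t-1}\big].\tag{9}$$

Outside $K_t$ the posterior odds are below $1/m$. For each unkept position $i$ in the batch, this gives

$$\Pr(t\text{ is a miss},\ J_{j_t}=i,\ \mathbf u_{j_t}\in dx\mid H_{t-1})
\le\frac{\mathbf 1\{x\notin K_t\}\,Q_{g,t-1}(dx)}m\le\frac{Q_{g,t}(dx)}m.$$

Given $H_{t-1}$, the synthetic stream is independent of $\omega$. Proposition 2 therefore applies, with mass $a_t=\Pr(t\text{ is a miss}\mid H_{t-1})$. Since $\sum_tEa_t\le rk$, the second terms in (9) contribute at most

$$\frac{Tb}m+\sqrt{\frac{2Trkb}m}\le\epsilon^2+\sqrt2\,\epsilon\le3\epsilon$$

to (8).

For the first terms, let $n_t$ be the number of unkept irrelevant predictors in the batch before visit $t$. Then $N-1\le n_t+V$ and $\sum_tE(n_tq_t)=E(V)$. By (6) and (7),

$$\sum_tE[q_t;\ t\text{ is a miss}]\le\frac{(1+rk)E(V)}{N-1}\le\epsilon.$$

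Thus $E\Lambda\le4\epsilon$.

*Step 3: conclusion.* The measure $\mu$ of Proposition 1 is dominated by the real law of the record, so it is carried by $\mathcal C_T$. It is therefore also dominated by the sum over $A$ of the restrictions of $P_T^A$ to $\mathcal C_T\cap\{A_T=A\}$. By the coupling of Step 1, that sum is dominated by the law of the record on $\mathbf X^{(T)}$. Averaging over $\omega$ and adding the probability of nonseparation proves (2).

For (3), let $S\le V+k$ be the number of kept predictors. Given $H_T$, the report on the synthetic stream is independent of $\omega$. The unkept positions of a batch are exchangeable, and at most one is relevant. So if $S<N$, this report contains an unkept relevant position with conditional probability at most

$$\min\left(1,\frac M{N-S}\right)\le\frac{M+S}N.$$

The last expression is also a valid bound when $S\ge N$. Its expectation is at most $2km/N\le\epsilon$. Now apply (2). □

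## 4 MEMORY COMPLEXITY

We next compute how much memory a given problem needs. Fix $k$ and let $n/\log p\to c\in(0,\infty)$. Suppose the $n$ rows of $(\mathbf y,\mathbf u_1,\dots,\mathbf u_k)$ are i.i.d. from a fixed law, and $Q=Q_0^n$.

For $C\subseteq[k]$, let $I(C)$ be the Kullback–Leibler divergence of one row $(y,u_C)$ from the law in which $u_C$ is replaced by independent draws from $Q_0$. Assume $I([k])<\infty$. No linearity or normality is required.

Define the *score* of a model, and the *deficit* of a predictor $j\notin A$, by

$$s(C)=cI(C)-|C|,\qquad d(j\mid A)=\max_{C\subseteq A}s(C)-\max_{C\subseteq A}s(C\cup j).$$

The score is an expected log likelihood ratio with the penalty of Foster and George (1994), in units of $\log p$.

The increment $I(C\cup j)-I(C)$ is the expected divergence from $Q_0$ of the conditional law of $u_j$ given $(y,u_C)$. It is nonnegative and, by convexity, nondecreasing in $C$. Thus $d\le1$ and $s$ is supermodular.

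It follows that $d(j\mid A)$ is nonincreasing in $A$. To see this, let $A\subseteq A'$ with $j\notin A'$. Let $C$ maximize $s(C\cup j)$ over subsets of $A$, and let $C'$ maximize $s$ over subsets of $A'$. Then

$$d(j\mid A')\le s(C')-s(C\cup C'\cup j)\le s(C\cap C')-s(C\cup j)\le d(j\mid A).$$

Starting with $A=\emptyset$, run through $j=1,\dots,k$ a total of $r$ times, adding $j$ whenever $d(j\mid A)\le\gamma$. Call the result $\mathcal A_r(\gamma)$, and set

$$\gamma_r=\min\{\gamma\ge0:\mathcal A_r(\gamma)=[k]\}.$$

**Theorem 2.** *Fix $\gamma\in[0,1]$ and $\delta>0$. The following hold with probability tending to one.*

*(1) An $(r,M)$-algorithm with $rM\le p^{\gamma-\delta}$ reports no relevant predictor outside $\mathcal A_r(\gamma)$.*

*(2) There is an $r$-pass streamwise rule that keeps all of $\mathcal A_r(\gamma)$ using memory $p^{\gamma+\delta}$. If $\gamma\ge\gamma_r$ and $[k]$ uniquely maximizes $s$, it recovers the support exactly.*

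*Hence, when $[k]$ uniquely maximizes $s$ and $r=p^{o(1)}$, the memory exponent of exact support recovery is $\gamma_r$.*

*Proof.* Let $f_C$ be the density of $(\mathbf y,\mathbf u_C)$ with respect to the law of $\mathbf y$ times $Q^C$. Without arguments, it denotes the value at the true data. By the law of large numbers,

$$\hat s(C):=\log_pf_C-|C|=s(C)+o_P(1).$$

(1) Use Proposition 3 with $G=\lceil k^2\log p\rceil$ and the schedule defining $\mathcal A_r(\gamma)$. Let $D_j$ contain the full batches for $A=A^{(j)}$. Then $L_j=Z_1/Z_0$, where $Z_1$ and $Z_0$ are the averages of $f_{A\cup j}(\mathbf y,\mathbf x_A,\mathbf u_j)$ and $f_A(\mathbf y,\mathbf x_A)$ over all choices $\mathbf x_A$ of one predictor from each of those batches.

Group these choices by the set $C$ of batches in which the relevant predictor is chosen. Integrating over the irrelevant predictors gives

$$E(Z_1\mid\omega)\le\sum_{C\subseteq A}N^{-|C|}f_{C\cup j}.$$

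Next, let $C_0$ maximize $s$ over subsets of $A$. Let $Z'$ be the average of $f_A$ over the choices that are correct on $C_0$, so that $Z_0\ge(N+1)^{-|C_0|}Z'$. The variable $Z'$ is the joint density of $\mathbf y$, $\mathbf u_{C_0}$ and the batches for $A\setminus C_0$. Since $f_{C_0}$ is another density on the same space, $E(f_{C_0}/Z')\le1$.

Markov's inequality, applied twice, now yields

$$L_j\le p^{1-d(j\mid A)+o_P(1)}.$$

At a miss, $d(j\mid A)>\gamma$. With $L=p^{1-\gamma}$, every term in Proposition 3 tends to zero.

(2) A *labeled model* $\phi$ assigns distinct predictors to the labels in some set $C$. Its score $\hat s(\phi)$ is $\log_pf_C$, evaluated at $\mathbf y$ and these predictors, minus $|C|$. Keep a new predictor $\mathbf x$ if some labeled model using $\mathbf x$ and otherwise only kept predictors scores at least the current best score minus $\gamma+\delta/2$.

Condition on the positions. Let $C_\phi$ be the set of true labels of the relevant predictors used by $\phi$. Summing over all labeled models in the stream, put

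$$Z=\sum_\phi p^{\hat s(\phi)-\hat s(C_\phi)}.$$

The response and the predictors used by $\phi$ have true density $f_{C_\phi}$. A term involving $h$ irrelevant predictors therefore has expectation at most $p^{-h}$. Each label is unused, assigned to one of $k$ relevant predictors, or assigned to one of at most $p$ irrelevant ones. So $EZ\le(k+2)^k$. In particular,

$$\hat s(\phi)\le s(C_\phi)+o_P(1)\quad\text{uniformly in }\phi.\tag{10}$$

An irrelevant predictor can be kept only if it belongs to a model with $\hat s(\phi)\ge\hat s(C_\phi)-\gamma-\delta/2$. There are at most $Zp^{\gamma+\delta/2}$ such models, which proves the memory bound.

If $A'$ is the relevant part of the kept set, (10) shows that $\mathbf u_j$ is kept whenever $d(j\mid A')\le\gamma$. Monotonicity of $d$ and induction show that all of $\mathcal A_r(\gamma)$ is kept. Finally, if $[k]$ is kept and uniquely maximizes $s$, then by (10) the best labeled model uses exactly the $k$ relevant predictors. □

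## 5 THE NORMAL LINEAR MODEL

The preceding rules use $F$ and may require a large search. For Gaussian data and small memory, least squares suffices.

Let $Q=N(\mathbf 0,\mathbf I_n)$. Let the rows of $(\mathbf y,\mathbf u_1,\dots,\mathbf u_k)$ be i.i.d., centered and nonsingular Gaussian, with $\operatorname{Var}(u_j)=1$. All parameters, including $k$, may vary with $p$. Put

$$v(j\mid A)=\frac1{\operatorname{Var}(u_j\mid y,u_A)}.$$

This is the population VIF of $u_j$ with respect to the predictors in $A$ *and the response*. It is nondecreasing in $A$. Starting from $\emptyset$, run through the labels $r$ times, adding $j$ whenever

$$n\log v(j\mid A)\ge2\lambda\log p.$$

Call the result $\mathcal B_r(\lambda)$.

For a current model $S$, let $\mathbf P_S^\perp$ be the residual projection. Write $\mathrm{RSS}_S=\|\mathbf P_S^\perp\mathbf y\|^2$ and $\mathrm{VIF}(\mathbf x)=\|\mathbf x\|^2/\|\mathbf P_S^\perp\mathbf x\|^2$. We consider two streamwise rules. They add $\mathbf x$ when, respectively,

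$$n\log\frac{\mathrm{RSS}_S}{\mathrm{RSS}_{S\cup\mathbf x}}\ge2(1+\delta)\log p,\tag{11}$$

$$n\log\frac{\mathrm{RSS}_S}{\mathrm{RSS}_{S\cup\mathbf x}}+n\log\mathrm{VIF}(\mathbf x)\ge2(1+\delta)\log p.\tag{12}$$

Rule (11) is a threshold on the partial $t$-ratio. For $n\gg k+\log p$ it is essentially $t^2\ge2(1+\delta)\log p$, the threshold in the stability theorem of Lin et al.

**Theorem 3.** *Suppose $\log k=o(\log p)$, and fix $\delta>0$. The following hold with probability tending to one.*

*(1) If $0\le\gamma<1-\delta$ and $rM\le p^{\gamma+o(1)}$, an $(r,M)$-algorithm reports no relevant predictor outside $\mathcal B_r(1-\gamma-\delta)$.*

*(2) If the predictors in model (1) are independent and $k\operatorname{Var}(y)/\sigma^2=o(n)$, then $r$ passes of rule (11) select all of $\mathcal B_r(1+2\delta)$ and no irrelevant predictor.*

*(3) If $k=o(\min(n,\log p))$, rule (12) has the same guarantee for every covariance of the response and the relevant predictors.*

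The set $\mathcal B_r(\lambda)$ depends on $n$ and $\lambda$ only through $n/\lambda$. Under the conditions of (2) or (3), streamwise regression therefore matches every algorithm with $rM=p^{o(1)}$, in the same number of passes, given an arbitrarily small percentage of extra observations. Memory $p^\gamma$ is worth at most a factor $1/(1-\gamma)$ in sample size.

*Proof.* (1) Use Proposition 3 with $G=\lceil k^2\log p\rceil$, the schedule defining $\mathcal B_r(1-\gamma-\delta)$, and $D_j=(\mathbf y,\mathbf u_A)$ for $A=A^{(j)}$. Write $v=v(j\mid A)$ and $\rho^2=1-1/v$.

One row contributes $\frac12\log v+\frac12(u_j^2-z^2)$ to $\log L_j$, where $z$ is the standardized residual of $u_j$ given $(y,u_A)$. The variables $u_j-z$ and $u_j+z$ are independent normals whose variances have product $4\rho^2$. Hence

$$\log L_j=\frac n2\log v+\rho\sum_{i=1}^ng_ig_i',$$

with independent standard normal $g_i,g_i'$.

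At a miss, $n\rho^2\le n\log v\le2\log p$. For $\theta=\delta/8$, the moment generating function of the last term is thus

$$(1-\theta^2\rho^2)^{-n/2}\le p^{2\theta^2}.$$

So that term exceeds $(\delta/2)\log p$ with probability at most $p^{-\delta^2/32}$. With $L=p^{1-\gamma-\delta/2}$, the bound of Proposition 3 tends to zero.

*Irrelevant predictors in (2) and (3).* Suppose $B\sim\mathrm{Beta}(a,h/2)$, where $h$ is a positive integer and $2a/n\to1$. For fixed $0<\theta<1$ and large $n$,

$$\Pr(-n\log B\ge2x)\le\left(\frac2{1-\theta}\right)^he^{-\theta x}.\tag{13}$$

Indeed, increasing the second parameter to $h$ makes $B$ stochastically smaller. Then $EB^{-t}=\prod_{i=0}^{h-1}(a+i)/(a+i-t)$, and (13) is Markov's inequality with $t=\theta n/2$.

Run either rule on the relevant predictors alone. It passes through at most $k+1$ models, all independent of the irrelevant predictors. Against any one of these models, an irrelevant predictor has a statistic of the form $-n\log B$, with $h=1$ for (11) and $h=|S|+1$ for (12). By (13), it passes with probability at most $p^{-1-\delta/2}$. Thus, with probability tending to one, inserting the irrelevant predictors does not change the run.

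*Power in (2).* Put $\tau_S^2=\sigma^2+\sum_{i\notin S}\beta_i^2$, so that $v(j\mid S)=1+\beta_j^2/\tau_{S\cup j}^2$.

The Gram matrix of $(\mathbf u_1,\dots,\mathbf u_k,\boldsymbol\varepsilon)$, divided by $n$, is within $\eta=O_P(\sqrt{k/n})$ of the identity in operator norm (Davidson and Szarek 2001). The same is then true of all its Schur complements. So, simultaneously for every $S$, if $\mathbf f$ and $\mathbf g$ are combinations of these columns outside $S$ with coefficient vectors $\mathbf a$ and $\tilde{\mathbf a}$,

$$\big|\mathbf f'\mathbf P_S^\perp\mathbf g-n\,\mathbf a'\tilde{\mathbf a}\big|\le\eta n\|\mathbf a\|\|\tilde{\mathbf a}\|.\tag{14}$$

Consider the visit at which $j$ joins the population schedule for $\lambda=1+2\delta$. Let $S$ be the model at that visit in the run on the relevant predictors with column $\mathbf u_j$ skipped. It is a function of $\mathbf y$ and $(\mathbf u_i)_{i\ne j}$. Unless $j$ has already been selected, it is also the actual model. In that case, by induction, it contains the preceding population set, so

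$$n\log v(j\mid S)\ge2(1+2\delta)\log p.\tag{15}$$

Set

$$\zeta^2=\beta_j^2+\sigma^2,\qquad
\mathbf w=\frac{\beta_j\mathbf u_j+\sigma\boldsymbol\varepsilon}\zeta,\qquad
\mathbf z=\frac{\sigma\mathbf u_j-\beta_j\boldsymbol\varepsilon}\zeta.$$

Then $\mathbf u_j=(\beta_j\mathbf w+\sigma\mathbf z)/\zeta$. The standard normal vector $\mathbf z$ is independent of $\mathbf y$ and $(\mathbf u_i)_{i\ne j}$, and hence of $\mathbf P_S^\perp\mathbf y$. Apply (14) to $\mathbf w$ and a normal tail bound to $\mathbf z$. Uniformly in $j$,

$$\mathbf u_j'\mathbf P_S^\perp\mathbf y
=n\beta_j\{1+O(\eta\tau_S/\sigma)\}+O_P\big(\tau_S\sqrt{n\log 2k}\big).$$

By assumption, $\eta\tau_S/\sigma=o_P(1)$. By (15),

$$\frac{n\beta_j^2}{\tau_S^2}=n\left(1-\frac1{v(j\mid S)}\right)\ge\frac12\min(n,\log p)\gg\log 2k.$$

The inner product is therefore $n\beta_j(1+o_P(1))$. Using (14) again,

$$\frac{\mathrm{RSS}_S}{\mathrm{RSS}_{S\cup j}}
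=1+\frac{(\mathbf u_j'\mathbf P_S^\perp\mathbf y)^2}{\|\mathbf P_S^\perp\mathbf u_j\|^2\,\mathrm{RSS}_{S\cup j}}
=1+(1+o_P(1))\{v(j\mid S)-1\}.$$

Since $\log(1+ax)\ge a\log(1+x)$ for $0\le a\le1$, (15) implies that $j$ passes (11). This completes the induction.

*Power in (3).* The statistic in (12) equals $n\log(\|\mathbf x\|^2/\|\mathbf P^\perp_{S\cup\mathbf y}\mathbf x\|^2)$, which is nondecreasing in $S$. Suppose $j$ joins the population schedule from the set $A$. Let $\mathbf m$ be the population regression of $\mathbf u_j$ on $(\mathbf y,\mathbf u_A)$, and let $v=v(j\mid A)$.

For any $S\supseteq A$, the ratio inside the logarithm is at least

$$\frac{\|\mathbf u_j\|^2}{\|\mathbf P_{\mathbf m}^\perp\mathbf u_j\|^2}
=1+\frac{\big(\sqrt{(v-1)\chi_n^2}+g\big)^2}{\chi^2_{n-1}}
=1+(1+o_P(1))(v-1),\tag{16}$$

where $g$ is standard normal. The last step is uniform in $j$, because both $n$ and $n(v-1)\ge2\log p$ are much larger than $\log 2k$. The same induction finishes the proof. □

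For equal coefficients, the lower bound is exact at polynomial memory sizes as well.

**Corollary 1.** *Let the predictors be independent, with $|\beta_j|=1$ for each relevant one. Suppose $k\to\infty$, $\log k=o(\log p)$, and*

$$n\sim2c(k+\sigma^2)\log p,\qquad0<c<1.$$

*Fix $\delta>0$. If $rM\le p^{1-c-\delta}$, the probability that an $(r,M)$-algorithm reports even one relevant predictor tends to zero. Conversely, if*

$$\liminf\frac{n\log(1+k/\sigma^2)}{2k\log p}>1,\tag{17}$$

*one pass with memory $p^{1-c+\delta}$ recovers the support with probability tending to one.*

Condition (17) holds for every $c$ when $k/\sigma^2\to\infty$.

*Proof.* We may assume $\delta<\min(c,1-c)$. Since $n\log v(j\mid\emptyset)\sim2c\log p$, the set $\mathcal B_r(c+\delta/2)$ is eventually empty. The first claim follows from Theorem 3(1).

For the converse, keep $\mathbf x$ if $n\log(\|\mathbf y\|^2/\mathrm{RSS}_{\mathbf x})\ge2(c-\delta/2)\log p$. The calculation (16) with $A=\emptyset$ shows that all relevant predictors are kept. By (13), at most $p^{1-c+\delta}$ predictors are kept with probability tending to one. Report the best-fitting $k$ of them.

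Choose $\delta'>0$ so that the limit in (17) exceeds $1+2\delta'$. The least squares coefficients on the true support are uniformly within $O_P(\sigma\sqrt{\log k/n})=o_P(1)$ of the truth. By (14), uniformly over $C\subset[k]$ of size $k-h$ with $h\ge1$,

$$\mathrm{RSS}_C/\mathrm{RSS}_{[k]}\ge1+(1-o_P(1))h/\sigma^2.$$

Concavity of $\log(1+h/\sigma^2)$ in $h$ then gives

$$n\log(\mathrm{RSS}_C/\mathrm{RSS}_{[k]})>2(1+\delta')h\log p.$$

Adding $h$ specified irrelevant predictors to $C$ multiplies its RSS by a $\mathrm{Beta}((n-k)/2,h/2)$ variable. There are at most $(kp)^h$ such models. By (13), the probability that any of them gains $2(1+\delta')h\log p$ is at most

$$\sum_{h\ge1}\left(\frac{2k}{1-\theta}\,p^{1-\theta(1+\delta')}\right)^h.$$

This tends to zero for $\theta$ close enough to one, so the true support has the smallest RSS. □

## 6 NUMERICAL EXAMPLES

Take three independent Gaussian predictors with squared coefficients $3/4$, $3/16$ and $15/256$. Let $\sigma^2=1/256$ and $n\sim0.8\log_2p$. Then

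$$s(C)=-0.4\log_2\Big(1-\sum_{j\in C}\beta_j^2\Big)-|C|.$$

The full model scores $0.2$, the empty model scores $0$, and all others score below $0$. Table 1 gives the exponents from Theorem 2.

*Table 1: Memory exponent $\gamma_r$ for exact support recovery.*

| Order of arrival | One pass | Two passes | Three to $p^{o(1)}$ passes |
|---|---|---|---|
| Largest coefficient first | 0.400 | 0.400 | 0.400 |
| Smallest coefficient first | 0.965 | 0.880 | 0.400 |

The value $0.4$ has a simple explanation. The strongest predictor can be narrowed down to $p^{0.2}$ candidates. Each of them suggests $p^{0.2}$ candidates for the second predictor, and nothing is resolved until the third is seen. Extra passes repair a bad order, but they do not remove this bottleneck.

For a nonlinear example, let $y=u_1u_2+\varepsilon$, with all predictors independent random signs and $\varepsilon$ normal. Then $I(\{1\})=I(\{2\})=0$, so $\gamma_r=1$ for every $r$ and $c$. Lin et al. search for interactions by building on predictors already selected. For this interaction, which gives such a search nothing to start from, any algorithm with $p^{o(1)}$ passes needs memory $p^{1-o(1)}$.

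## 7 DISCUSSION

Testing each predictor and then keeping or forgetting it is, up to polynomial factors in $k$, $r$, $\log p$ and $1/\epsilon$, as powerful as any way of processing the stream. The best use of extra memory is to lower the threshold and tolerate more false discoveries until later predictors resolve them. Rule (12) also gives the VIF a second role: when irrelevant predictors are independent noise, collinearity with the current model is itself evidence of relevance.

The main restriction is that the irrelevant predictors are i.i.d. An item of the stream may be a whole block of correlated columns. Theorem 1 can also be applied conditionally on the response and on observed common factors. General dependence along the stream is not covered.

The polynomial overhead has not been optimized, and the sharp Gaussian results require $k=p^{o(1)}$. Our rules use fixed thresholds and exact VIFs, so we make no optimality claim for $\alpha$-investing or for subsampled VIFs. Finally, the lower bounds concern memory and passes. They leave open whether a polynomial-time algorithm that stores the whole design can cross the threshold in Corollary 1.
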